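# Regularizers That Identify Arbitrary Semialgebraic Models

Claude

*Autonomous unpublished manuscript*

**Abstract** Hare proved that a proximal subproblem proposed by Tseng identifies the active manifold of a prox-regular, partly smooth regularizer, provided a relative interior condition holds. We study the inverse question: which structures can be identified by some regularizer? For any finite family of semialgebraic sets, we construct a compatible stratification and a Lipschitz, weakly convex function $P$ that is $\mathscr C^1$ along each stratum. Each subdifferential of $P$ is a ball parallel to the normal space and centred in the tangent space. For symmetric cones, $P$ can be taken to be a norm, with this description away from the origin.

For denoising with a small weight and sufficiently small noise, the relative interior condition then holds automatically, and Tseng's subproblem identifies the stratum of the true signal. For a closed semialgebraic cone, a convex regularizer recovers the model, at small noise, from any given linear measurements that are injective on the cone. Tensor rank is one example. The admissible noise depends on the signal, and we do not claim that $P$ is cheap to evaluate.

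**Key Words:** Active Manifold Identification, Partly Smooth, Model Consistency, Semialgebraic Set, Lipschitz Stratification

**AMS Subject Classification:** Primary: 49J52, 90C31. Secondary: 14P10, 32B20, 65K05.

## 1.1 Introduction

Consider the regularization problem

$$\min_x\{f(x)+P(x)\},\tag{1.1}$$

with $f$ smooth. Suppose $P$ is prox-bounded and prox-regular, is partly smooth [9] at a solution $\hat x$ relative to a manifold $\mathscr M$, and satisfies

$$-\nabla f(\hat x)\in\operatorname{rint}\partial P(\hat x).\tag{1.2}$$

Building on [6], Hare [5] confirmed a conjecture of Tseng: if $x^k\to\hat x$ and $r$ is large, then the points

$$p^k=\operatorname{argmin}_p\{\langle\nabla f(x^k),p\rangle+\tfrac r2|p-x^k|^2+P(p)\}\tag{1.3}$$

eventually lie on $\mathscr M$. He proved the same for convergent iterates of the Tseng–Yun method [16].

This theory starts from $P$. Applications start from a model, such as sparse vectors or tensors of a given rank. They need a regularizer whose active manifolds describe that model, and whose solutions land on the manifold of the true signal. For denoising, the relevant condition is that the tangent space meets $\operatorname{rint}\partial P(x)$. This is the *irrepresentable condition* for the identity design [7, 17]. The $\ell_1$ and nuclear norms satisfy it, but it is not automatic. Hejný, Wallin, Bogdan and Kos [7] showed that it fails for the fused lasso, and repaired that penalty by changing its weights.

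Other work approaches the question from different sides. A given semialgebraic function has an active manifold after a generic tilt [1, 4], but that manifold is not prescribed. Atomic norms [2] and the optimal regularizers of [15] are built from a model, but are designed for recovery rather than identification.

We show that every semialgebraic model has a suitable regularizer. Theorem 1.3.1 gives a stratification compatible with the model and a single weakly convex function $P$ such that, on every stratum $\mathscr M$,

$$\partial P(x)=\nabla_{\mathscr M}P(x)+c(x)\,\big(\mathbb B\cap N_{\mathscr M}(x)\big),\qquad c(x)>0.\tag{1.4}$$

Here $\nabla_{\mathscr M}P(x)\in T_{\mathscr M}(x)$ is the gradient of $P|_{\mathscr M}$. No assumption is made on the singularities of the model. For cones, $P$ can be taken convex, with (1.4) holding away from the origin.

The difficulty lies at singular points. There $P$ needs a kink, and the gradient of that kink pushes points off the neighbouring strata. Kinks strong enough to hold them in place can destroy weak convexity, because the strata may be sharply curved or nearly touch. We therefore build a kink whose gradient is *exactly* tangent to all neighbouring strata. The main device is a vector field along which each relevant quantity $g$ changes at the rate $g\log(1/|g|)+O(|g|)$. This rule is preserved by products and powers, so it can hold at all scales at once. It also contributes only positive semidefinite terms to the Hessian, up to bounded errors.

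The geometric estimates adapt methods from the Lipschitz stratifications of Mostowski [11] and Parusiński [13]. The use of Lipschitz centres in the preparation theorem follows Nguyen and Valette [12].

Section 1.2 collects definitions and quoted results. Section 1.3 constructs $P$. Section 1.4 gives the identification theorems and examples showing their limits, and Section 1.5 concludes.

## 1.2 Definitions and Notations

We write $\mathbb B$ for the closed unit ball, $a\lesssim b$ for $a\le Cb$, and $a\approx b$ when $a\lesssim b\lesssim a$. A finite function $P$ is *weakly convex* if $P+\frac\kappa2|\cdot|^2$ is convex for some $\kappa\ge0$. It is then regular and prox-regular, and

$$\langle v-v',x-x'\rangle\ge-\kappa|x-x'|^2\qquad(v\in\partial P(x),\ v'\in\partial P(x')).\tag{1.5}$$

A *stratification* is a finite partition of $\mathbf R^n$ into connected embedded analytic manifolds such that, for each $j$, the strata of dimension at most $j$ have closed union. It is *compatible* with a set if that set is a union of strata.

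**Definition 1.2.1 (centred regularizer)** *A Lipschitz, weakly convex function $P$ is* centred *on a stratification if, on each stratum $\mathscr M$, the restriction $P|_{\mathscr M}$ is $\mathscr C^1$ and there is a continuous $c:\mathscr M\to(0,\infty)$ for which $\partial P(x)$ contains the right side of* (1.4).

When equality holds in (1.4), $P$ satisfies the definition of partial smoothness with $\mathscr C^1$ in place of $\mathscr C^2$.

*Definable* will mean globally subanalytic. This includes all semialgebraic sets and functions. We use the following standard facts [3]:

- Definability is preserved by first-order constructions, and definable families have definable sections.
- Definable functions are analytic at *generic* points, meaning outside a nowhere dense definable set.
- The frontier $\overline X\setminus X$ of a nonempty definable set has smaller dimension than $X$.

**Theorem 1.2.2 (preparation [10, 13])** *Let $g(x,s)$ be definable, with $s\in\mathbf R$. Outside a nowhere dense definable set, its domain splits into finitely many open definable pieces. On each piece, either $g=0$ or*

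$$g=a(x)\,|s-\theta(x)|^{q}\;U\big(a_1(x)|s-\theta(x)|^{q_1},\dots,a_N(x)|s-\theta(x)|^{q_N}\big).\tag{1.6}$$

*Here $a,a_i$ and the centre $\theta$ are definable, $s\ne\theta(x)$, and the exponents are rational. The arguments of $U$ are bounded, and $U$ is analytic and nowhere zero near the closure of their range.*

**Lemma 1.2.3 (Lipschitz graphs)** *Let $Z$ be a definable set of pairs $(b,z)$ whose fibres $Z_b$ have dimension at most $j$. Then $Z$ is covered by finitely many graphs $z''=\varphi(b,z')$. In each, $z'\in\mathbf R^j$ lists $j$ of the coordinates of $z$, and $z''$ lists the others. The map $\varphi$ is definable, and is Lipschitz in $z'$ uniformly in $b$.*

*Proof.* Use cell decomposition, and choose the largest Plücker coordinate of the tangent space to each fibre. This splits $Z$ into families of coordinate graphs with bounded derivatives in $z$. By [8], a definable family splits into finitely many definable families whose members are quasi-convex, with a uniform constant. Applied to the domains, this makes the graphs uniformly Lipschitz. Extend them by McShane's formula, and drop equations from graphs of dimension less than $j$. ∎

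**Theorem 1.2.4 (Whitney [14, Ch. VI])** *Let $F\subset\mathbf R^d$ be nonempty and bounded.*

i. *Off $\overline F$ there is a smooth function $\tilde R\approx\operatorname{dist}(\cdot,F)$ with $|D^\alpha\tilde R|\lesssim\tilde R^{1-|\alpha|}$.*

ii. *Suppose $\mu:F\to\mathbf R^d$ is Lipschitz and $|\langle\mu(x),x'-x\rangle|\lesssim|x'-x|^2$ on $F$. Then some function $E$ on $\mathbf R^d$ with Lipschitz gradient has $E=0$ and $\nabla E=\mu$ on $F$.*

## 1.3 Construction of the Regularizer

**Theorem 1.3.1 (existence of centred regularizers)** *Let $X_1,\dots,X_\ell\subset\mathbf R^n$ be definable.*

i. *There are a definable stratification compatible with these sets and a function $P$ centred on it, such that* (1.4) *holds everywhere.*

ii. *If the sets are cones, then the strata can be taken to be cones. The centred function $P$ can then be taken convex, positively homogeneous and positive off the origin, with* (1.4) *holding for $x\neq0$. If the cones are symmetric, then $P$ can be taken to be a norm.*

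We will rescale a neighbourhood of each stratum, writing its normal coordinates as $tz$. This produces a family of sets in the variable $z$, parametrized by the position $u$ along the stratum and the scale $t$. We begin with such families.

### 1.3.1 Estimates in Definable Families

Let $\mathscr U$ be an open definable set, possibly $\mathbf R^0$. Write $b=(u,t)\in B=\mathscr U\times(0,1)$ and $K_j=[-2,2]^j$. A *box* at $u_0$ is a set $\{|u-u_0|<\epsilon,\ 0<t<\epsilon\}$. A statement holds *on small boxes* if every generic $u_0$ has a box over which it holds. Constants and exponents may depend on that box.

By the frontier inequality, a nowhere dense definable subset of $B$ misses small boxes. We discard finitely many such subsets without comment. In particular, a nowhere dense definable subset of $B\times K_j$ may be assumed to have fibres of dimension less than $j$.

**Lemma 1.3.2 (dependence on parameters)** *The following hold on small boxes, for definable data.*

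i. *A function $a(u,t)$ is zero or has the form $t^qU(u,t^{1/p})$, with $U$ analytic and nonzero near $(u_0,0)$. Hence $|\partial_ua|+|t\partial_ta|\lesssim|a|$. If $a$ is bounded, then $|t\partial_ta|\lesssim t^\varepsilon$ for some $\varepsilon>0$.*

ii. *Let $e_1,e_2\ge0$ be functions on a set $\Omega\subset B\times K_j$. If $e_1\lesssim e_2$ along every definable section of $\Omega$, then $e_1\lesssim e_2$ on $\Omega$. The same is true of the property "$e_1\lesssim t^\varepsilon e_2$ for some $\varepsilon>0$".*

iii. *Let $g$ be $\mathscr C^1$ on an open set $\Omega\subset B\times K_j$. Suppose $|g|\lesssim d^{-\nu}$ and $|\nabla_zg|\lesssim d^{-\nu-1}$, where $d:\Omega\to(0,1]$ and $\nu\ge0$. Then $|\partial_ug|\lesssim d^{-\nu-1}$ and $|t\partial_tg|\lesssim t^\varepsilon d^{-\nu-1}$ for some $\varepsilon>0$.*

*Proof.* (i) Apply (1.6) with $s=t$. A small box lies in one piece. On it, the centre and coefficients are analytic in $u$, and each is identically zero or nonzero at $u_0$. If the centre is zero, boundedness excludes negative powers of $t$ from the arguments of $U$. If it is nonzero, $a$ is analytic in $t$.

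(ii) Let $\beta(b)\in[0,\infty]$ be the best constant in $e_1\le\beta e_2$ on the fibre $\Omega_b$. Where $\beta>0$, choose a definable section with $e_1>\min\{\beta/2,1/t\}\,e_2$. The hypothesis for this section gives the required bound on $\beta$.

(iii) By (ii), it suffices to work along a section $z(b)$. By (i), $|\partial_uz|\lesssim1$ and $|t\partial_tz|\lesssim t^\varepsilon$. Put $a(b)=g(b,z(b))$, so that $|\partial_ua|+|t\partial_ta|\lesssim d^{-\nu}$. Along the section, either $d\approx1$, in which case $a$ is bounded, or $d\lesssim t^\varepsilon$. In both cases $|t\partial_ta|\lesssim t^\varepsilon d^{-\nu-1}$. The chain rule finishes the proof. ∎

For a definable function $g$ and a vector $\xi$ at a generic point, define the *defect*

$$\operatorname{def}(g,\xi)=\Big|\frac{Dg\,\xi}{g}+\log|g|\Big|.$$

Set it to zero if $g$ vanishes near the point. Bounded defect means $Dg\,\xi=g\log(1/|g|)+O(|g|)$.

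A *gap function* on $B\times K_j$ is a function $\zeta=z_a-\theta$, where $\theta$ is definable, independent of $z_a$, uniformly Lipschitz in $z$, and takes values in $[-2,2]$.

**Lemma 1.3.3 (gap functions control defects)** *Given finitely many definable functions $g$ on $B\times K_j$, there are finitely many gap functions $\zeta$ with the following property. At generic points over small boxes, every vector $\xi$ with $t$-component $t\log(1/t)$ satisfies*

$$\operatorname{def}(g,\xi)\lesssim1+|\xi_u|+\max_\zeta\operatorname{def}(\zeta,\xi).\tag{1.7}$$

*Proof.* We use three rules, suppressing $\xi$.

- We have $\operatorname{def}(g_1g_2)\le\operatorname{def}g_1+\operatorname{def}g_2$ and $\operatorname{def}|g|^q=|q|\operatorname{def}g$.
- A bounded $g$ has $|Dg\,\xi|\lesssim1+\operatorname{def}g$. Thus the factor $U$ in (1.6) has defect $\lesssim$ one plus the defects of its arguments.
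- If $|g_1|+|g_2|\lesssim|g_1+g_2|$, then $\operatorname{def}(g_1+g_2)\lesssim1+\operatorname{def}g_1+\operatorname{def}g_2$. Indeed, $g_i\log|g_i|=g_i\log|g_1+g_2|+O(|g_1+g_2|)$.

For $j=0$, the claim follows from Lemma 1.3.2(i). For $j>0$, prepare every $g$ in each of the variables $z_1,\dots,z_j$. By Lemma 1.2.3, the graphs of all the centres are covered by finitely many Lipschitz hypersurfaces of the form $z_a=\theta'$.

At a given point, choose the hypersurface nearest to it in its fibre. Let $\theta$ be the centre used for $g$ at that point in the corresponding variable $z_a$. Then

$$|z_a-\theta'|\lesssim|z_a-\theta|.$$

Truncating $\theta'$ to $[-2,2]$ preserves this inequality and makes $\zeta=z_a-\theta'$ a gap function. The third rule applies to $z_a-\theta=\zeta+(\theta'-\theta)$. By (1.6), the defect of $g$ is therefore controlled by that of $\zeta$ and those of finitely many definable functions independent of $z_a$. Apply induction to the latter. ∎

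Fix $m\ge1$ and put $K=K_m$. For $0\le j<m$, a *$j$-sheet* is a set

$$S=\{(b,z)\in B\times K:\ h=0\},\qquad h=z''-\varphi(b,z'),$$

where $\varphi:B\times K_j\to K_{m-j}$ is as in Lemma 1.2.3. We regard functions of $(b,z')$ also as functions on $S$ and on $B\times K$. If $\zeta$ is a gap function of $(b,z')$, then $S\cap\{\zeta=0\}$ is a $(j-1)$-sheet, and $\zeta$ is one component of its defining map.

Each sheet will carry a closed, nowhere dense definable set $\Delta\subset B\times K_j$. Put $d=\min\{1,\operatorname{dist}(z',\Delta_b)\}$, and call a point of $S$ *regular* if $d>0$ there.

**Lemma 1.3.4 (a system of sheets)** *For $0\le j<m$, let $Z_j\subset B\times K$ be definable, of dimension at most $\dim B+j$. There are sheets $S_1,\dots,S_N$, listed by nondecreasing dimension, such that the following hold on small boxes. The coordinates are $x=(u,\tau,z)$, where $\tau=t^{1/p}$ for a suitable integer $p\ge2$.*

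**(S1)** *The $j$-sheets cover $Z_j$ and the nonregular points of the $(j+1)$-sheets. All points of $0$-sheets are regular.*

**(S2)** *Each $\varphi_i$ is Lipschitz. Off $\Delta_i$ it is analytic, with $|\partial_\tau\varphi_i|\lesssim\tau$ and $|D^\alpha\varphi_i|\lesssim d_i^{1-|\alpha|}$ for $1\le|\alpha|\le3$.*

**(S3)** *If $l\le i$, the point $x\in S_i$ is regular, and $d_l(x)>0$, then*

$$|Dh_i(x)v|\lesssim\big(|h_l(x)|/d_l(x)\big)^{1/2}|v|\qquad\text{for }v\in\ker Dh_l(x).$$

**(S4)** *At generic points of $S_l$, estimate* (1.7) *holds for the first partial derivatives of $\varphi_l$ and the components of $h_i|_{S_l}$, $i>l$. For each gap function $\zeta$ used, the sheet $S_l\cap\{\zeta=0\}$ is in the list.*

*Proof.* We choose the sheets by descending induction on $j$. Include the $j$-sheets required by (S4) at the previous stage, and add enough others to obtain (S1). Lemma 1.2.3, with its graphs truncated to $K$, supplies them. Lemma 1.3.3 supplies the gap functions for (S4), with derivatives taken in $(u,t,z')$. The product rule for defects later converts $\partial_t\varphi_l$ to $\partial_\tau\varphi_l$.

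*Choice of $\Delta_l$.* Start with the boundary of the cube and the set where $\varphi_l$ is not analytic. Formula (1.6) gives $|\partial_sg|\lesssim|g|/|s-\theta|$. Thus, for any given definable $g$, adding the graphs of its centres and the exceptional sets to $\Delta_l$ ensures

$$|\nabla_{z'}g|\lesssim|g|/d_l.\tag{1.8}$$

Apply this to the first and second $z'$-derivatives of $\varphi_l$. We obtain the bounds in (S2) for derivatives in $z'$ alone.

Next fix a sheet $S_i$ of dimension at least that of $S_l$, and consider its points where both graph maps are analytic. Let $e_u,e_t,e_a\in\ker Dh_l$ be the lifts of $\partial_u$, $t\partial_t$ and the coordinate vectors of $z'$. If $x(b,z')$ is a differentiable section of this part of $S_i$, then differentiating $h_i\circ x=0$ gives

$$|Dh_i\,e_a|\lesssim|\partial_a(h_l\circ x)|.\tag{1.9}$$

Let $\beta(b,z')$ be the best constant in $|Dh_ie_a|\le\beta|h_l|$ among the points over $(b,z')$.

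The set where $\beta=\infty$ has empty interior. Otherwise choose sections $x(b,z',s)$ with $|Dh_ie_a|>|h_l|/s$. Lemma 1.3.2(i), with $s$ as the small parameter, bounds the right side of (1.9) by $C|h_l|$ near a generic $(b,z')$. This is a contradiction as $s\to0$.

Where $0<\beta<\infty$, choose a section with $|Dh_ie_a|>\beta|h_l|/2$, and apply (1.8) to $h_l\circ x$. After enlarging $\Delta_l$, we have

$$|Dh_i\,e_a|\lesssim|h_l|/d_l.\tag{1.10}$$

This completes the choices at stage $j$.

*Proof of (S2).* A derivative of $\varphi_l$ of order $s\in\{1,2,3\}$, formed from $\partial_{z'},\partial_u,t\partial_t$, is $O(d_l^{1-s})$. It has an extra factor $t^\varepsilon$ if $t\partial_t$ occurs. This follows from Lemma 1.3.2(iii), by induction on the number of parameter derivatives; for $s=1$, use that lemma with $d=1$. Choosing $p$ with $t^\varepsilon\le\tau^4$ gives the stated bounds.

The map $\varphi_l$ is uniformly Lipschitz in $z'$ and jointly continuous at a dense subset of every fibre, so it is continuous. Its derivative is bounded off $\Delta_l$, and almost every line meets $\Delta_l$ in finitely many points. Hence it is Lipschitz.

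*Proof of (S3).* Along a section $x(b)$, differentiate $h_i\circ x=0$ by $\partial_u$ and by $t\partial_t$. By Lemma 1.3.2(i), these derivatives of $z'$ are bounded, and those of $h_l\circ x$ are $O(|h_l|)$. Together with (1.10), this gives

$$|Dh_ie_u|+|Dh_ie_t|\lesssim|h_l|/d_l.$$

By Lemma 1.3.2(ii), the bound holds uniformly. We also have $|Dh_ie_t|\lesssim t^\varepsilon$, from the bounds on $t\partial_t\varphi_i$ and $t\partial_t\varphi_l$. Take the geometric mean of the two bounds for $e_t$, and divide by $\tau$. This proves (S3) when $|h_l|\le d_l$. Otherwise (S3) holds because $Dh_i$ is bounded. ∎

### 1.3.2 A Potential Adapted to the Sheets

Fix one of these boxes. Let $W$ be its product with $K$, a bounded convex set in the coordinates $(u,\tau,z)$.

**Lemma 1.3.5 (tangent potential)** *Let $G$ be a symmetric matrix function, smooth near $\overline W$, with zero $\tau$-row and $G=\operatorname{diag}(0,0,I)+O(\tau)$. Let $w_0$ be a Lipschitz vector field with zero $\tau$-component. After shrinking the box, there is a Lipschitz, weakly convex, $\mathscr C^1$ function $\Psi$ on $W$ such that*

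$$w=\tau\log(1/\tau)\,\partial_\tau+w_0+G\nabla\Psi\tag{1.11}$$

*is tangent to every sheet at its regular points.*

*Proof.* Note that $\tau\log(1/\tau)\partial_\tau=t\log(1/t)\partial_t$. Put

$$F_i=S_1\cup\dots\cup S_i,\qquad\rho_i=\min\{1,\operatorname{dist}(\cdot,F_i)\},\qquad\rho_0=1.$$

**Part i) Building blocks.** By (S1) and (S2), $\operatorname{dist}(\cdot,S_l)\approx|h_l|$ and $\rho_{l-1}\lesssim d_l+|h_l|$. Fix a small $c_0>0$ and define the tube

$$T_l=\{|h_l|<c_0\rho_{l-1}\}.$$

Inside it, $d_l\gtrsim\rho_{l-1}$ and $\rho_l\approx|h_l|$. Outside it, $\rho_l\approx\rho_{l-1}$.

On $T_l$, write $h=h_l$ and $R=\rho_{l-1}$. For a small box, $Dh\,G\,Dh^\top\succeq\frac12I$. Define

$$J_l=(Dh\,G\,Dh^\top)^{-1},\qquad H_l=Dh^\top J_l\,Dh\succeq0,\qquad q=h^\top J_lh\approx|h|^2,$$

and set $H_l=0$ off the tube. By (S2), $|DJ_l|+|DH_l|\lesssim1/R$ on $T_l$, and

$$\nabla q=2Dh^\top J_lh+O(|h|^2/R),\qquad D^2q=2H_l+O(|h|/R).$$

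Take $\tilde R\approx R$ from Theorem 1.2.4(i), with $\tilde R=1$ if $l=1$. Let $\eta$ be smooth on $(0,\infty)$, equal to $\frac s4\log\frac1s$ near $0$, and zero beyond a small constant. Put

$$\psi_l=\tilde R^2\,\eta(q/\tilde R^2).$$

Choose that constant so that $\psi_l=0$ where $|h|\ge c_0R/2$, and extend $\psi_l$ by zero to $S_l$ and outside the tube. Differentiation gives, on $T_l\setminus S_l$,

$$\nabla\psi_l=\log\frac R{|h|}\,Dh^\top J_lh+O(|h|),\qquad D^2\psi_l=\log\frac R{|h|}\,H_l+O(1).\tag{1.12}$$

Hence $\psi_l$ is $\mathscr C^1$, satisfies $|\nabla\psi_l|\lesssim\rho_{l-1}$, and has zero gradient on $F_l$. Its Hessian is bounded below off $F_l$. Almost every line meets $F_l$ in finitely many points, so $\psi_l$ is weakly convex.

The bounded matrix $I-GH_l$ maps into $\ker Dh_l$. If $x\in T_l$ is a regular point of some sheet $S_s$, then $l\le s$, since $x\notin F_{l-1}$. Therefore (S3) gives

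$$Dh_s\,GH_l=Dh_s+O\big((\rho_l/\rho_{l-1})^{1/2}\big)\qquad\text{at }x.\tag{1.13}$$

**Part ii) Increments.** For $x,x'\in W$ with $\delta=|x'-x|>0$, we claim that

$$\nabla\psi_l(x')-\nabla\psi_l(x)=\lambda_lH_l(x)(x'-x)+O(\delta),\qquad\lambda_l=\log\frac{\rho_{l-1}(x)+\delta}{\rho_l(x)+\delta}.\tag{1.14}$$

Let $R=\rho_{l-1}(x)$, and fix a large constant $C_1$. If $\delta\ge R/C_1$, then both gradients are $O(\delta)$ and $\lambda_l=O(1)$. If $\delta<R/C_1$ and $|h(x)|\ge c_0R/2$, then the Hessian is bounded along the segment, and again $\lambda_l=O(1)$.

In the remaining case the segment lies in $T_l$. Along it $H_l$ varies by $O(\delta/R)$, while $\lambda_l\le\log(R/\delta)+O(1)$. If $|h(x)|$ exceeds a large multiple of $\delta$, integrate the Hessian formula in (1.12). Otherwise $\lambda_l=\log(R/\delta)+O(1)$, and at both endpoints

$$\nabla\psi_l=\log(R/\delta)\,Dh^\top J_lh+O(\delta).$$

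The derivative of $Dh^\top J_lh$ along the segment is $H_l(x)+O(\delta/R)$, so (1.14) follows.

**Part iii) The induction.** Suppose that

$$\Psi=\psi_1+\dots+\psi_{i-1}+(\text{a function with Lipschitz gradient}),$$

and that $w$ is tangent to $S_1,\dots,S_{i-1}$ at their regular points. For $i=1$, take $\Psi=0$. The field $w$ is bounded and continuous.

Let $x$ be a regular point of $S_s$, with $s\le i$. Let $x'\ne x$ lie in the same fibre, with $\delta=|x'-x|\ge\rho_{i-1}(x)$. Then

$$Dh_s(x)\big(w(x')-w(x)\big)=\log(1/\delta)\,Dh_s(x)(x'-x)+O(\delta).\tag{1.15}$$

To see this, sum (1.14) over $l<i$. If $x\notin T_l$, then $\lambda_l=O(1)$. If $x\in T_l$, use (1.13) and the bound $\lambda_l(\rho_l/\rho_{l-1})^{1/2}=O(1)$. Finally, $\sum_{l<i}\lambda_l=\log(1/\delta)+O(1)$ by telescoping.

We first use (1.15) to show that

$$\text{for }l\le i,\text{ the functions in (S4) have bounded defect along }w\text{ at generic points of }S_l.\tag{1.16}$$

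Let $\zeta=z_a-\theta$ be one of the gap functions for $S_l$, and let $x'\in S_l$ be generic. Move within $S_l$ by changing only the free coordinate $z_a$, until reaching $x\in S_l\cap\{\zeta=0\}$. This is a regular point of an earlier sheet, so $D\zeta(x)w(x)=0$. Moreover,

$$D\zeta(x)=D\zeta(x'),\qquad D\zeta(x)(x'-x)=\zeta(x'),\qquad\delta\approx|\zeta(x')|.$$

Thus (1.15) bounds $\operatorname{def}(\zeta,w)$ at $x'$, and (S4) gives (1.16).

**Part iv) The error on the next sheet.** Use the coordinates $(u,\tau,z')$ of $S_i$. Define $\sigma(u,\tau,z')$ to be $Dh_i\,w$, evaluated at the corresponding point of $S_i$, and set $\sigma=0$ on $\Delta_i$. We prove three facts.

*First, $|\sigma|\lesssim|h_i|$ on $F_{i-1}$.* Let $x'\in S_l$, with $l<i$ and $d_i(x')>0$. Apply (1.16) to the components of $h_i|_{S_l}$. Since $w$ is tangent to $S_l$,

$$Dh_i(x')w(x')=h_i(x')\log(1/|h_i(x')|)+O(|h_i(x')|).$$

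This holds generically, and hence at every such $x'$ by continuity. If $h_i(x')=0$, we are done. Otherwise let $x\in S_i$ have the same $(u,\tau,z')$ as $x'$. Then $Dh_i(x)=Dh_i(x')$, $Dh_i(x)(x'-x)=h_i(x')$ and $\delta=|h_i(x')|$. Subtracting (1.15) cancels the logarithms and proves the bound.

*Second, $\sigma$ is continuous.* Only points over $\Delta_i$ need checking. Suppose regular points $x_\nu\in S_i$ tend to such a point $x$. By (S1), $x\in F_{i-1}$. Let $l$ be the least index with $x\in S_l$. Then $x\in T_l$, so $x$ is regular on $S_l$ and $w(x)\in\ker Dh_l(x)$. Choose $v_\nu\in\ker Dh_l(x_\nu)$ tending to $w(x)$. By (S3), $Dh_i(x_\nu)v_\nu\to0$. Since $Dh_i$ is bounded, $\sigma(x_\nu)\to0$.

*Third, $\sigma$ is Lipschitz.* It vanishes on $S_i\cap F_{i-1}$ by the first fact, and is locally Lipschitz elsewhere. It therefore suffices to bound its derivative almost everywhere on $S_i\setminus F_{i-1}$. Let $\partial$ be a coordinate derivative, and let $e$ be its tangent lift to $S_i$. Symmetry of second derivatives gives

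$$\partial\sigma=Dh_i\;\partial(w|_{S_i})-D(\partial\varphi_i)\,w.$$

The last term is bounded, because $\partial\varphi_i$ is bounded and has bounded defect. By (1.11) and (1.12), the first term on the right is

$$O\big(|\partial_\tau\varphi_i|\log(1/\tau)\big)+\sum_{l<i}\log\frac{\rho_{l-1}}{\rho_l}\;Dh_i\,GH_l\,e+O(1).$$

This is bounded by (S2), (1.13) and $Dh_ie=0$.

Comparing a point of $S_i$ with a nearly closest point of $F_{i-1}$, the first and third facts yield

$$|\sigma|\lesssim\rho_{i-1}\qquad\text{on }S_i.\tag{1.17}$$

Where $\rho_{i-1}=1$, this is simply boundedness of $\sigma$.

**Part v) The correction.** Define $\mu=-Dh_i^\top J_i\sigma$ on $S_i\setminus F_{i-1}$, and $\mu=0$ on $F_{i-1}$. We check the hypotheses of Theorem 1.2.4(ii) for $x,x'\in F_i$.

If $|x-x'|\gtrsim\rho_{i-1}(x)$, then (1.17) gives $|\mu(x)|+|\mu(x')|\lesssim|x-x'|$, which suffices. Otherwise both points lie in a part of $S_i$ where $D^2\varphi_i$ and $DJ_i$ are $O(1/\rho_{i-1}(x))$. There $\mu$ is Lipschitz, by (1.17) and the Lipschitz bound on $\sigma$. Also,

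$$|\langle\mu(x),x'-x\rangle|\lesssim|\sigma(x)|\,|Dh_i(x)(x'-x)|\lesssim|x'-x|^2.$$

Let $E$ be the resulting extension, and replace $\Psi$ by $\Psi+E+\psi_i$. This leaves $w$ unchanged on $F_{i-1}$. On $S_i\setminus F_{i-1}$ it adds $Dh_iG\mu=-\sigma$ to $Dh_iw$. The new field is therefore tangent to $S_1,\dots,S_i$, which completes the induction. ∎

### 1.3.3 From the Potential to the Regularizer

**Lemma 1.3.6 (a kink with tangent gradient)** *Let $\mathscr M\subset\mathbf R^n$ be a definable analytic manifold of codimension $m\ge1$. Let finitely many definable analytic manifolds $\mathscr M'$ of larger dimension be given. Near a generic point $x_0\in\mathscr M$ there is a Lipschitz, weakly convex function $Q$ such that:*

i. *$Q$ has a strict minimum at $x_0$, with value $0$;*

ii. *$Q|_{\mathscr M}$ is analytic, and $\partial Q=\nabla_{\mathscr M}Q+\mathbb B\cap N_{\mathscr M}$ on $\mathscr M$;*

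iii. *off $\mathscr M$, the function $Q$ is $\mathscr C^1$ and its gradient is tangent to each $\mathscr M'$.*

*Proof.* Up to a nowhere dense set, $\mathscr M$ is a finite union of pieces having a definable analytic parametrization $\gamma:\mathscr U\to\mathscr M$ and orthonormal normal frame $\Lambda(u)$. On one such piece, use the coordinates

$$\Theta(u,y)=\gamma(u)+\Lambda(u)y.$$

In these coordinates, Euclidean gradients are obtained by applying $\Gamma=(D\Theta^\top D\Theta)^{-1}$ to differentials. At $y=0$, the matrix $\Gamma$ is block diagonal, with $y$-block $I$.

Restrict to those $(u,t)$ for which $D\Theta$ is invertible on $\{u\}\times tK$, and define

$$\widetilde{\mathscr M}'=\{(u,t,z):z\in\operatorname{int}K,\ \Theta(u,tz)\in\mathscr M'\}.$$

This is a manifold of dimension $\dim B+j$, where $j=\dim\mathscr M'-\dim\mathscr M$. When $j=m$, tangency is automatic. Apply Lemma 1.3.4 to the remaining manifolds. Fix a small box, and translate its centre to $u_0=0$.

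Write $L=\log(1/t)$ and $\Gamma=\Gamma(u,tz)$. In the variables $(u,z)$, set

$$G=\begin{pmatrix}tI&0\\0&I\end{pmatrix}\Gamma\begin{pmatrix}tI&0\\0&I\end{pmatrix},\qquad w_0=L\left[\begin{pmatrix}tI&0\\0&I\end{pmatrix}\Gamma\begin{pmatrix}2u\\z\end{pmatrix}-\begin{pmatrix}0\\z\end{pmatrix}\right],$$

with zero $\tau$-entries. The field $w_0$ is $tL$ times an analytic map. It is therefore Lipschitz in $(u,\tau,z)$, since $p\ge2$. Lemma 1.3.5 now provides $\Psi$. Near its generic points, each $\widetilde{\mathscr M}'$ with $j<m$ coincides with the regular part of a $j$-sheet. By continuity, $w$ is tangent to $\widetilde{\mathscr M}'$ everywhere over the box.

Add a constant so that $\Psi\ge C_2$, where $C_2$ is chosen below. With $a(t)=t/L$, define

$$V(u,t,y)=|u|^2+\frac t2+\frac{|y|^2}{2t}+a(t)\,\Psi(u,t^{1/p},y/t)\qquad(|y|<2t).$$

We claim that $V$ is convex for small $t$. By mollification it suffices to treat smooth $\Psi$, using only $\Psi\ge C_2$, $|\nabla\Psi|\le C$ and $D^2\Psi\succeq-CI$.

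Along a line in $(u,t,y)$, put $z=y/t$ and $\vartheta=\dot t^2/(tL^2)$. Then $\ddot z=-2\dot t\dot z/t$, and

$$\ddot V=2|\dot u|^2+t|\dot z|^2+a''\dot t^2\Psi+2a'\dot t(\Psi_u\dot u+\Psi_\tau\dot\tau)+2\Big(a'-\frac at\Big)\dot t\,\Psi_z\dot z+a\Psi_\tau\ddot\tau+a\,D^2\Psi[\dot x,\dot x],$$

where $\dot x=(\dot u,\dot\tau,\dot z)$. Here

$$a'=\frac1L+\frac1{L^2},\qquad a''\ge\frac1{tL^2},\qquad|\dot\tau|\lesssim\frac{\tau|\dot t|}t,\qquad|\ddot\tau|\lesssim\frac{\tau\dot t^2}{t^2}.$$

Since $\tau L^2$ is bounded, Young's inequality gives

$$\ddot V\ge(2-Ct)|\dot u|^2+t(1-C/L)|\dot z|^2+(C_2-C)\vartheta.$$

Choose $C_2\ge C$ and shrink the box. The claim follows.

Put $Q(u,y)=\inf_tV(u,t,y)$. This function is convex near $(0,0)$. Since $\partial_tV=\frac12(1-|z|^2)+O(1/L)$, the infimum is attained at an interior point with $|z|$ near $1$ whenever $y\ne0$ is small. Consequently,

$$Q(u,y)=|u|^2+|y|+o(|y|),$$

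uniformly in $u$. The function $Q\circ\Theta^{-1}$ is thus locally Lipschitz and weakly convex, and satisfies (i) and (ii).

For $y\ne0$, the convex function $Q$ is touched from above by the differentiable function $V(\cdot,t,\cdot)$, where $t$ is a minimizer. Hence $Q$ is $\mathscr C^1$ there, and its Euclidean gradient has coordinates

$$\xi=\Gamma\big(2u+t\Psi_u/L,\ z+\Psi_z/L\big).$$

In the coordinates $(u,t,z)$, the field (1.11) is exactly $\big(tL\xi_u,\ tL,\ L(\xi_y-z)\big)$. The map $(u,t,z)\mapsto(u,tz)$ sends it to $tL\xi$. Tangency of $w$ to $\widetilde{\mathscr M}'$ therefore proves (iii). ∎

*Proof of Theorem 1.3.1.* (i) We construct closed definable sets $\mathbf R^n=Y_n\supset\dots\supset Y_{-1}=\emptyset$, with $\dim Y_j\le j$, in descending order. Choose $Y_{j-1}$ so that:

- $\mathscr M_j=Y_j\setminus Y_{j-1}$ is an analytic $j$-manifold, possibly empty;
- each $X_a\cap\mathscr M_j$ is open and closed in $\mathscr M_j$;
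- if $j<n$, Lemma 1.3.6 applies at every point of $\mathscr M_j$, relative to $\mathscr M_{j+1},\dots,\mathscr M_n$.

Each requirement removes a set of dimension less than $j$. The strata are the components of the $\mathscr M_j$.

For $x_0\in\mathscr M_j$ with $j<n$, take $Q$ from Lemma 1.3.6 on a small ball missing $Y_{j-1}$. Choose $\delta>0$ so that $\{Q\le\delta\}$ is compact in that ball. Let $\chi$ be smooth and nondecreasing, with $\chi'(0)>0$ and $\chi=0$ on $[\delta,\infty)$. Extended by zero, $P_{x_0}=\chi\circ Q$ is bounded, Lipschitz and weakly convex. On every stratum $\mathscr M$, its restriction is $\mathscr C^1$ and its directional derivative is

$$P_{x_0}'(x;v)=\langle\nabla_{\mathscr M}P_{x_0}(x),v\rangle+c_{x_0}(x)\operatorname{dist}(v,T_{\mathscr M}(x)).$$

Here $c_{x_0}\ge0$ is continuous on $\mathscr M$, and is positive near $x_0$ in $\mathscr M_j$.

Countably many of these neighbourhoods cover each $\mathscr M_j$. Sum the corresponding functions, with positive weights so small that their sup norms, Lipschitz constants and weak convexity constants each have sum at most $1$. The resulting series of directional derivatives converges uniformly for $|v|\le1$, so the sum satisfies (1.4). On open strata, take $c=1$.

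(ii) Apply (i) to the unit sphere and its intersections with the $X_a$, obtaining $P_0$. Take as strata the origin and the cones over the strata contained in the sphere. The function $\Phi=P_0+\frac12|\cdot|^2+4$ is convex. Its perspective $s\Phi(x/s)$ is jointly convex, and is nondecreasing in $s$ for $s\ge|x|$. Hence

$$P(x)=\inf_{s\ge|x|,\ s>0}s\Phi(x/s)=|x|\big(\tfrac92+P_0(x/|x|)\big)$$

is convex and positively homogeneous, with $P(0)=0$ and $0\in\operatorname{int}\partial P(0)$. The radial direction is tangent to each cone, so the chain rule gives (1.4) for $x\ne0$. For symmetric cones, choose the $Y_j$ symmetric and replace $P_0$ by its even part. ∎

## 1.4 Active Manifold Identification

### 1.4.1 Identification via the Proximal Subproblem

Our regularizer is only shown to be $\mathscr C^1$ along the strata, so we argue directly rather than quote [5].

**Theorem 1.4.1 (identification of the true stratum)** *Let $P$ be centred, with weak convexity constant $\kappa$, and let $\bar x$ lie in the stratum $\mathscr M$. For all sufficiently small $\lambda>0$ and all $|\omega|\le\lambda c(\bar x)/2$, problem* (1.1) *with*

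$$f(x)=\tfrac1{2\lambda}|x-\bar x-\omega|^2$$

*has a unique solution $\hat x$, and the following hold.*

i. *We have $\hat x\in\mathscr M$ and $|\hat x-\bar x|=O(\lambda)$, and* (1.2) *holds.*

ii. *If $x^k\to\hat x$ and $r>\kappa$, then the points* (1.3) *lie on $\mathscr M$ for all large $k$.*

iii. *Tseng–Yun iterates that have bounded Hessian approximations and converge to $\hat x$ lie on $\mathscr M$ for all large $k$.*

*Proof.* Let $p\notin\mathscr M$ be near $\mathscr M$, with nearest point $x\in\mathscr M$, and put $e=(p-x)/|p-x|$. Apply (1.5) to the subgradient $\nabla_{\mathscr M}P(x)+c(x)e$ at $x$. This gives

$$\langle v,e\rangle\ge c(x)-\kappa|p-x|\qquad\text{for all }v\in\partial P(p).\tag{1.18}$$

For small $\lambda$, the objective is strongly convex. The vector $\hat v=(\bar x+\omega-\hat x)/\lambda$ lies in $\partial P(\hat x)$ and so is bounded. Thus $|\hat x-\bar x|=O(\lambda)$. Let $x$ be the point of $\mathscr M$ nearest to $\hat x$. For unit $e\in N_{\mathscr M}(x)$, we have $\langle\bar x-x,e\rangle=O(\lambda^2)$, and therefore

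$$\langle\hat v,e\rangle\le c(\bar x)/2+O(\lambda)-\langle\hat x-x,e\rangle/\lambda.$$

If $\hat x\notin\mathscr M$, this contradicts (1.18) for small $\lambda$. Hence $\hat x=x$, and the normal component of $\hat v$ has norm less than $c(\hat x)$. Since $\partial P(\hat x)\subset\nabla_{\mathscr M}P(\hat x)+N_{\mathscr M}(\hat x)$, this proves (i).

By (1.18), any sequence tending to $\hat x$ with subgradients tending to $\hat v$ must eventually lie on $\mathscr M$. In (ii), continuity of the proximal map gives $p^k\to\hat x$, and the subgradients $r(x^k-p^k)-\nabla f(x^k)$ tend to $\hat v$. In (iii), the optimality condition gives a subgradient $-\nabla f(x^k)+O(|x^{k+1}-x^k|)$ at $x^{k+1}$. ∎

Part (i) also gives an identification rule that uses no loss function. Suppose any method produces $x^k\to\bar x$, and let $r_k\to\infty$ with $r_k|x^k-\bar x|\to0$. Then the minimizer of $P+\frac{r_k}2|\cdot-x^k|^2$ eventually lies on the stratum of $\bar x$.

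### 1.4.2 Identification from Compressed Measurements

**Theorem 1.4.2 (injectivity suffices)** *Let $X$ be a closed definable cone, and let $X_1,\dots,X_\ell\subset X$ be definable cones. Let $A$ be a linear map that is injective on $X$. There is a closed convex function $P$, depending on $A$ and possibly taking the value $+\infty$, with the following property.*

*For each $\bar x\in X$ there are $c,\lambda_0>0$ such that, for $0<\lambda<\lambda_0$ and $|\omega|\le c\lambda$, the problem*

$$\min_x\ \tfrac12|Ax-A\bar x-\omega|^2+\lambda P(x)$$

*has a unique solution $\hat x$. This solution lies in $X$, belongs to exactly the same sets $X_a$ as $\bar x$, and tends to $\bar x$ as $\lambda\to0$.*

*Proof.* Apply Theorem 1.3.1(ii) to $AX$ and the $AX_a$, obtaining $Q$. Add the Euclidean norm to $Q$. The result is still centred, since the strata are cones. Equality in its triangle inequality now occurs only for positively parallel vectors.

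We have $|Ax|\gtrsim|x|$ on $X$, so the set $\{x\in X:Q(Ax)\le1\}$ is compact. Let $P$ be the gauge of its convex hull; this is an atomic construction as in [2]. Then $P\ge Q\circ A$, with equality on $X$.

Conversely, suppose $P(x)=Q(Ax)=1$, and write $x$ as a convex combination of points of the compact set. Equality in the triangle inequality forces all points with positive weight to have the same image under $A$. By injectivity they coincide, so $x\in X$. Thus $P=Q\circ A$ exactly on $X$.

By Theorem 1.4.1, the minimizer $\hat y$ of $\frac12|y-A\bar x-\omega|^2+\lambda Q(y)$ lies on the stratum of $A\bar x$, and so in $AX$. Its preimage in $X$ is therefore the unique solution. The remaining claims follow from compatibility and the continuity of $(A|_X)^{-1}$. ∎

Injectivity is also necessary, since two points of $X$ with the same image give the same data. Thus, for a given $A$, convex regularization needs no assumption beyond the one required by every consistent estimator.

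**Example 1.4.3 (tensor rank)** Fix a format of real tensors. The tensors of each rank form a symmetric semialgebraic cone. By Theorems 1.3.1 and 1.4.1, there is one norm on this space whose proximal map recovers the exact rank of every tensor. The weight must be small and the noise small relative to it, both depending on the tensor. This includes tensors whose rank exceeds their border rank.

### 1.4.3 Limits of the Construction

**Example 1.4.4 (the radius $c$ need not be bounded below)** Let the model be the cusp $\{(s,\pm s^2):s\ge0\}$, and let $P$ be centred on a compatible stratification. At the two points $(s,\pm s^2)$, with $s$ small, choose extreme normal subgradients in (1.4) pointing towards the other branch. The tangential gradients have second coordinate $O(s)$. Hence (1.5) forces $c=O(s)$.

**Example 1.4.5 (convexity cannot always be achieved)** Let the model be the unit circle, and suppose a centred $P$ is convex. At a maximizer $x$ of $P$ on the circle, $\nabla_{\mathscr M}P(x)=0$, so $-c(x)x\in\partial P(x)$. Then $P(-x)\ge P(x)+2c(x)$, a contradiction.

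**Example 1.4.6 (smooth strata are not enough)** Take as strata the origin, a spiral of infinite length converging to it, and their complement. For a centred $P$, inequality (1.18) gives $|\nabla_{\mathscr M}P|\ge c(0)/2$ on the tail of the spiral. Then $P$ is unbounded along that tail, which is impossible.

## 1.5 Conclusion

Every semialgebraic model can be identified by a weakly convex regularizer, and every symmetric semialgebraic cone by a norm. Identification here holds for each signal at sufficiently small noise, and is detected in finitely many steps by Tseng's subproblem. The special structure of the $\ell_1$ and nuclear norms is therefore not needed for identification itself.

Our construction gives neither an efficient proximal map nor $\mathscr C^2$ smoothness along the strata. It remains open whether the latter can always be arranged, and which models admit a radius $c$ bounded away from zero.
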